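\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Shapley Values for Mean Width in 3-D\\ by Sorting and Prefix Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ points in $\R^3$ are inserted in a uniformly random order. The Shapley value of a point for mean width is the expected amount by which its insertion increases the mean width of the convex hull. Tan (ISAAC 2021) computed these values for points in general position in $O(n^3\log^2 n)$ time and $O(n)$ space, using a data structure for dynamic convolution. We give a short, self-contained proof of this theorem, with the running time improved to $O(n^3\log n)$. For each pair of points, the algorithm sorts one list of angles and takes two prefix sums. It requires only that no three points be collinear and, like Tan's, runs on a real RAM that computes lengths and angles at unit cost. For fixed $d\ge 3$ and points in general position in $\R^d$, the same proof handles the mean volume of the projection onto a random $(d-2)$-subspace in $O(n^d\log n)$ time and $O(n)$ space.

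\medskip
\noindent\textbf{Keywords:} Shapley value, mean width, prefix sums
\end{abstract}

\section{Introduction}

The mean width of a point set in 3-D is its extent in a direction, averaged over all directions. Together with volume and surface area, it is one of the three basic measures of the size of the convex hull. One may ask how much of this quantity each point is responsible for, and cooperative game theory offers the Shapley value~\cite{Shapley} as an answer. This paper gives an elementary algorithm for computing it.

A \emph{game} on a finite set $N$ of players is a function $v\colon 2^N\to\R$ with $v(\emptyset)=0$. For an ordering $\sigma$ of $N$, write $P(\sigma,p)$ for the set of predecessors of $p$. The \emph{Shapley value} of $p$ is
\begin{equation}\label{eq:def}
  \phi(p,v)=\E_\sigma\bigl[v(P(\sigma,p)\cup\{p\})-v(P(\sigma,p))\bigr],
\end{equation}
where $\sigma$ is uniformly random. Our players are $n$ points in $\R^3$, and $v(Q)$ is the mean width of $\conv(Q)$. The task is to find $\phi(p,v)$ for every $p\in N$.

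\paragraph*{Related work}
Cabello and Chan~\cite{CC} introduced the computation of Shapley values for geometric measures of planar point sets. Among their results is an $O(n^2)$-time algorithm for the perimeter of the convex hull. It rests on the fact that a pair of points forms a hull edge when a half-plane is empty, and it collects the resulting probabilities with prefix sums.

Tan~\cite{Tan} treated mean width in 3-D. For points with no three collinear and no four coplanar, that paper obtains $O(n^3\log^2 n)$ time and $O(n)$ space, and we know of no other proof of this bound. It starts from the classical expression of the mean width of a polytope as a sum, over the edges, of length times exterior angle (see Miles~\cite{Miles}). The angle at an edge depends on the two adjacent faces, so the sum is expanded over quadruples of points. Segments and triangles are treated separately, and the remaining changes to the hull are divided into three kinds. The resulting sums are evaluated by a dynamic convolution structure built on the fast Fourier transform.

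\paragraph*{Our contributions}
We prove that $O(n^3\log n)$ time and $O(n)$ space suffice, in the same model of computation, whenever no three points are collinear (Theorem~\ref{thm:main}). The corresponding statement in fixed higher dimension, for points in general position, is Theorem~\ref{thm:high}.

The idea is to leave the exterior angle unevaluated. It is an integral, over the half-spaces whose boundary contains the edge, of the indicator that the half-space is empty. We take the Shapley value \emph{inside} this integral. For a single half-space, the answer is determined by counting its points, just as in the plane. The adjacent faces never appear, so there is no convolution to compute and no need to classify the changes to the hull.

The other ingredients are known. Lemma~\ref{lem:width} is the classical edge formula in integral form, which we prove by the usual averaging over projections that goes back to Cauchy and Kubota. The probabilities in Lemma~\ref{lem:game} are those of Cabello and Chan. The outer loop, which enumerates pairs and sorts by angle around each, is the same as Tan's. The proof of Theorem~\ref{thm:main} invokes no result from these papers.

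\section{Preliminaries}

\paragraph*{Mean width}
The width of a nonempty set $Q\subseteq N$ in the direction of a unit vector $a$ is
\[
  w_a(Q)=\max_{x\in Q}\ip{a}{x}-\min_{x\in Q}\ip{a}{x}.
\]
From now on $v(Q)=\E_a[w_a(Q)]$, with $a$ uniform on the unit sphere, and $v(\emptyset)=0$. For a pair $F=\{q,r\}$, spherical coordinates give
\[
  v(F)=\|r-q\|\int_0^{\pi}|\cos t|\,\frac{\sin t}{2}\,dt=\frac{\|r-q\|}{2}.
\]

For each such pair, fix an orthonormal basis $e_1,e_2$ of the plane orthogonal to $r-q$, and put
\[
  u_F(\theta)=e_1\cos\theta+e_2\sin\theta,
  \qquad
  B_F(\theta)=\{p\in N:\ip{u_F(\theta)}{p-q}>0\}.
\]
Thus $B_F(\theta)$ consists of the points in an open half-space that turns about the line $qr$. It is disjoint from $F$. Finally, for disjoint sets $F,B\subseteq N$ with $F\ne\emptyset$, define the game
\[
  g_{F,B}(Q)=
  \begin{cases}
    1 & \text{if } F\subseteq Q \text{ and } Q\cap B=\emptyset,\\
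    0 & \text{otherwise.}
  \end{cases}
\]

\begin{lemma}\label{lem:width}
If no three points of $N$ are collinear, then for every $Q\subseteq N$,
\begin{equation}\label{eq:width}
  v(Q)=\sum_F\frac{v(F)}{2\pi}\int_0^{2\pi}g_{F,B_F(\theta)}(Q)\,d\theta,
\end{equation}
where $F$ ranges over the unordered pairs of points of $N$.
\end{lemma}

\begin{proof}
Both sides vanish if $|Q|\le1$, so let $|Q|\ge2$. Let $a,b$ be the first two columns of a uniformly random rotation matrix, and draw each $x\in N$ in the plane at $(\ip{a}{x},\ip{b}{x})$. With probability one, the drawn points have distinct first coordinates and no three are collinear.

For $F=\{q,r\}$, let $u_F(\theta_F)$ be the upward normal of the drawn segment $qr$, that is, the unique unit vector in the span of $a$ and $b$ that is orthogonal to $r-q$ and has positive inner product with $b$. Then $B_F(\theta_F)$ is the set of points drawn strictly above the line $qr$. Hence $F$ is an edge of the upper hull of the drawing of $Q$ exactly when $g_{F,B_F(\theta_F)}(Q)=1$. The horizontal extents of these edges add up to the horizontal extent of $Q$, so
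\begin{equation}\label{eq:hull}
  w_a(Q)=\sum_F w_a(F)\,g_{F,B_F(\theta_F)}(Q).
\end{equation}

Now take expectations term by term. For the term of $F$, rotate both $a$ and $b$ about the vector $r-q$ through an independent uniform angle. This changes neither the distribution of $(a,b)$ nor the value of $w_a(F)=|\ip{a}{r-q}|$, while it shifts $\theta_F$ by that angle modulo $2\pi$. Thus $\theta_F$ is uniform and independent of $w_a(F)$. Since $\E[w_a(F)]=v(F)$, the expectation of~\eqref{eq:hull} is~\eqref{eq:width}.
\end{proof}

\paragraph*{Random permutations}
The Shapley values of $g_{F,B}$ can be read off from the definition.

\begin{lemma}\label{lem:game}
Let $F,B\subseteq N$ be disjoint, with $|F|=m\ge1$ and $|B|=k$. Then $\phi(p,g_{F,B})$ equals $\alpha(k)$ for $p\in F$, equals $-\beta(k)$ for $p\in B$, and is zero otherwise, where
\[
  \alpha(k)=\frac{(m-1)!\,k!}{(m+k)!},
  \qquad
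  \beta(k)=\frac{m!\,(k-1)!}{(m+k)!}\quad(k\ge1),
  \qquad
  \beta(0)=0.
\]
\end{lemma}

\begin{proof}
Players outside $F\cup B$ never change the value of the game, and the $(m+k)!$ relative orders of $F\cup B$ are equally likely. A player $p\in F$ changes the value, by $+1$, exactly when all of $F\setminus\{p\}$ precedes it and all of $B$ follows it. This happens in $(m-1)!\,k!$ orders. A player $p\in B$ changes the value, by $-1$, exactly when all of $F$ precedes it and all of $B\setminus\{p\}$ follows it. This happens in $m!\,(k-1)!$ orders.
\end{proof}

In 3-D we use only $m=2$, for which
\[
  \alpha(k)=\frac{1}{(k+1)(k+2)},
  \qquad
  \beta(k)=\frac{2}{k(k+1)(k+2)}\quad(k\ge1).
\]

\paragraph*{Assumptions}
The $n\ge2$ input points are distinct, and no three are collinear. Four coplanar points are allowed. We count operations on a real RAM in which square roots and inverse trigonometric functions take constant time. The algorithm of~\cite{Tan} needs these operations too, since it does arithmetic with lengths and polar angles.

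\section{Integrating over Intervals with Prefix Sums}

The only algorithmic tool we need is the following routine scan.

\begin{lemma}\label{lem:scan}
Suppose we are given $O(n)$ intervals in $[0,2\pi]$, and let $k(\theta)$ count those that contain $\theta$. Let $f$ be a function on the nonnegative integers that can be evaluated in constant time. Then the integrals of $f(k(\theta))$ over $[0,2\pi]$ and over each given interval can all be computed in $O(n\log n)$ time and $O(n)$ space.
\end{lemma}

\begin{proof}
Sort the endpoints, together with $0$ and $2\pi$, into distinct values $t_0<\dots<t_\ell$, and record the index of each endpoint. On $(t_i,t_{i+1})$ the function $k$ has a constant value $k_i$. Starting from $k_{-1}=0$ and $S_0=0$, one pass computes
\begin{align*}
  k_i&=k_{i-1}+\#\{\text{intervals starting at }t_i\}-\#\{\text{intervals ending at }t_i\},\\
  S_{i+1}&=S_i+(t_{i+1}-t_i)\,f(k_i).
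\end{align*}
The integral from $t_i$ to $t_j$ is $S_j-S_i$.
\end{proof}

\section{Computing the Shapley Values in 3-D}

\subsection{A Formula for the Shapley Value}

Write $k_F(\theta)=|B_F(\theta)|$. For $p\notin F$, let $I_F(p)=\{\theta\in[0,2\pi]:p\in B_F(\theta)\}$ be the set of angles at which the turning half-space contains $p$.

\begin{lemma}\label{lem:formula}
If no three points of $N$ are collinear, then for every $p\in N$,
\begin{equation}\label{eq:formula}
  \phi(p,v)=\sum_{F\ni p}\frac{v(F)}{2\pi}\int_0^{2\pi}\alpha(k_F(\theta))\,d\theta
  \;-\;\sum_{F\not\ni p}\frac{v(F)}{2\pi}\int_{I_F(p)}\beta(k_F(\theta))\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
Substitute~\eqref{eq:width} into~\eqref{eq:def}. The expectation over orderings is a finite sum, so it commutes with the integrals:
\[
  \phi(p,v)=\sum_F\frac{v(F)}{2\pi}\int_0^{2\pi}\phi\bigl(p,g_{F,B_F(\theta)}\bigr)\,d\theta .
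\]
Now apply Lemma~\ref{lem:game} to the integrand.
\end{proof}

\subsection{Evaluating the Formula}

We keep one running total for each point, initially zero, and add the terms of~\eqref{eq:formula} one pair $F=\{q,r\}$ at a time.

For $p\notin F$, the projection of $p-q$ onto the plane orthogonal to $r-q$ is nonzero, because $p,q,r$ are not collinear. Let $\tau_p$ be its polar angle in the basis $e_1,e_2$. Then $p\in B_F(\theta)$ exactly when $\cos(\theta-\tau_p)>0$. So $I_F(p)$ is the arc $(\tau_p-\pi/2,\tau_p+\pi/2)$ taken modulo $2\pi$, which consists of one or two disjoint intervals in $[0,2\pi]$. The pair $F$ is processed as follows.
\begin{enumerate}
  \item List the intervals of $I_F(p)$ for all $p\notin F$. There are fewer than $2n$ of them, and exactly $k_F(\theta)$ contain $\theta$.
  \item Apply Lemma~\ref{lem:scan} to these intervals, once with $f=\alpha$ and once with $f=\beta$.
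  \item Add $\frac{v(F)}{2\pi}\int_0^{2\pi}\alpha(k_F(\theta))\,d\theta$ to the totals of $q$ and $r$. From the total of every other point $p$, subtract $\frac{v(F)}{2\pi}\int_{I_F(p)}\beta(k_F(\theta))\,d\theta$.
\end{enumerate}
By Lemma~\ref{lem:formula}, the final totals are the Shapley values. Each of the $\binom n2$ pairs takes $O(n\log n)$ time and $O(n)$ working space, and only the $n$ totals are carried from one pair to the next. This proves the main theorem.

\begin{theorem}\label{thm:main}
Given $n$ points in $\R^3$, no three collinear, all their Shapley values for mean width can be computed in $O(n^3\log n)$ time and $O(n)$ space on a real RAM with square roots and inverse trigonometric functions.
\end{theorem}

\section{Discussion}

The algorithm works because the unit normals of a segment in 3-D form a circle. The same holds for a $(d-2)$-simplex in $\R^d$. Tan~\cite{Tan} uses this fact to extend the convolution algorithm to higher dimension, with running time $O(n^d\log^2 n)$. Our proof extends as well.

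\begin{theorem}\label{thm:high}
Fix $d\ge3$, and let $N$ be a set of $n$ points in $\R^d$ in which any $d$ or fewer points are affinely independent. Let $v(Q)$ be the expected $(d-2)$-volume of the projection of $\conv(Q)$ onto a uniformly random $(d-2)$-subspace. In the model of Theorem~\ref{thm:main}, all Shapley values of $v$ can be computed in $O(n^d\log n)$ time and $O(n)$ space.
\end{theorem}

\begin{proof}
Let $F$ range over the subsets of $N$ of size $m=d-1$. The vectors orthogonal to the affine hull of $F$ form a plane, so $u_F$ and $B_F$ are defined as before, using any $q\in F$. By rotation invariance, $v(F)$ is the $(d-2)$-volume of $\conv(F)$ times a constant that depends only on $d$ (it is $1/(d-1)$; see~\cite{Miles}). Thus $v(F)$ is computable in constant time.

We check that~\eqref{eq:width} still holds. Both sides vanish if $|Q|<d-1$. Otherwise, draw the points in $\R^{d-1}$ using the first $d-1$ columns $a_1,\dots,a_{d-2},b$ of a uniformly random rotation matrix. Regard $b$ as vertical, and call the further projection onto the first $d-2$ coordinates the \emph{shadow}. With probability one, any $d$ drawn points are affinely independent, and so are the shadows of any $d-1$ points. Define $\theta_F$ by the upward normal of the hyperplane through the drawing of $F$.

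The upper facets of the drawn hull of $Q$ are then the simplices spanned by the sets $F$ with $g_{F,B_F(\theta_F)}(Q)=1$; when $|Q|=d-1$, the hull counts as its own upper facet. Their shadows tile the shadow of $\conv(Q)$. This gives~\eqref{eq:hull} with the volume of the shadow of the convex hull in place of $w_a$. Now rotate $a_1,\dots,a_{d-2},b$ through an independent uniform angle in the plane orthogonal to $F$, fixing all vectors parallel to $F$. This preserves their joint distribution and the shadow volume of $\conv(F)$, and it shifts $\theta_F$ by that angle. As before, taking expectations gives~\eqref{eq:width}.

Lemma~\ref{lem:game} with $m=d-1$ now yields~\eqref{eq:formula}. After cancellation, $\alpha(k)$ and $\beta(k)$ are products of $O(d)$ factors, so they take constant time to evaluate. No point $p\notin F$ lies in the affine hull of $F$, so $I_F(p)$ is again a half-circle. The same three steps therefore process each of the $\binom{n}{d-1}$ sets $F$ in $O(n\log n)$ time and $O(n)$ space.
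\end{proof}

In both theorems, the logarithmic factor comes only from sorting. Tan also asks about projections onto subspaces of dimension $s<d-2$. There the unit normals of an $s$-simplex form a sphere of dimension at least two, so Lemma~\ref{lem:scan} no longer applies, and we leave that question open.

\end{document}
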